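\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Rates for Exp-concave Empirical Minimization\\ with Data-Dependent Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case high-probability rate of empirical minimization for stochastic composite optimization with exp-concave losses, when the convex regularizer may be chosen \emph{after seeing the sample}. For Lipschitz losses in dimension $d$, the rate $(d+\log n+\log(1/\delta))/n$ holds simultaneously along the whole regularization path of any convex regularizer. The rate $(d\log(en/d)+\log(1/\delta))/n$ holds simultaneously for all convex regularizers. Both are tight, and two tunable weights already force the second. Neither smoothness nor Lipschitz continuity is needed: we prove matching upper and lower bounds for every modulus of continuity of the loss. In particular, for a fixed regularizer the worst-case rate is $O(1/n)$ exactly when the modulus satisfies the Dini condition. The upper bounds use a change of measure along a chain of shrunken copies of a convex set.
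\end{abstract}

\section{Introduction}
The square loss, the logistic loss and the logarithmic loss of portfolio selection are exponentially concave (exp-concave) on suitable bounded domains. This curvature lets empirical risk minimization (ERM) converge at a rate close to $d/n$, where $d$ is the dimension and $n$ the sample size. In applications one usually adds a convex regularizer $R$, which leads to the \textbf{stochastic composite optimization} problem
\begin{equation}\label{eqn:opt}
P_R^*=\min_{\w\in\W}\big[P_R(\w)\triangleq F(\w)+R(\w)\big],\qquad F(\w)=\E_\z f(\w,\z),
\end{equation}
over a compact convex set $\W\subset\R^d$. Given i.i.d.\ samples $\z_1,\dots,\z_n$, an \textbf{empirical minimizer} is a solution of
\begin{equation}\label{eqn:emp}
\min_{\w\in\W}\big[P_{R,n}(\w)\triangleq F_n(\w)+R(\w)\big],\qquad F_n(\w)=\frac1n\sum_{i=1}^nf(\w,\z_i).
\end{equation}
Since $f+R$ need not be exp-concave, results on plain ERM do not apply directly. Yang, Li and Zhang~\cite{YLZ} proved that for smooth, Lipschitz, exp-concave losses and any fixed convex $R$, with probability $1-\delta$,
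\begin{equation}\label{eqn:ylz}
P_R(\widehat\w)-P_R^*=O\left(\frac{d\log n}{n}+\frac{d\log(1/\delta)}{\sigma n}\right),
\end{equation}
where $\widehat\w$ solves~\eqref{eqn:emp} and $\sigma$ is a curvature constant.

In~\eqref{eqn:ylz} the regularizer is arbitrary, but it must be fixed before the data arrive. In practice its weight is tuned on the same data, and sometimes its shape is too. We ask what this freedom costs, and how much regularity of the loss a fast rate requires.

\textbf{Contributions.} We answer both questions up to universal constants. Theorem~\ref{thm:upper} gives bounds for one regularizer, for a whole path $\{\lambda R:\lambda\ge0\}$, and for all convex regularizers at once. They hold under an arbitrary modulus of continuity $\omega$ of the loss. Theorem~\ref{thm:lower} matches the three bounds in $n$, $d$, $\delta$ and $\omega$, and shows that a family with two weights is as hard as the family of all convex regularizers. Table~\ref{tab} lists some cases. Under the assumptions of~\cite{YLZ}, the first tuned weight adds $(\log n)/n$ to the rate $d/n$, and the second multiplies that rate by $\log(n/d)$. For rougher losses the second weight can change the exponent.

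\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\omega(t)$ as $t\to0$ & fixed $R$ & one tuned weight & two tuned weights, or all $R$\\
\midrule
$t$ (Lipschitz) & $d/n$ & $(d+\log n)/n$ & $(d/n)\log(n/d)$\\
$1/\log^2(1/t)$ & $d/n$ & $(d+\log n)/n$ & $(d/n)^{4/5}$\\
$1/\log(1/t)$ & $(d/n)\log(n/d)$ & $(d/n)\log(n/d)$ & $(d/n)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the worst-case error at constant confidence, for $d\ge4$ and large $n/d$.}\label{tab}
\end{table}

\section{Comparison with Previous Works}
For exp-concave risk minimization without a regularizer in the objective, Koren and Levy~\cite{KL} obtained the rate $O(d/n)$ in expectation for smooth losses and a lightly penalized ERM. Gonen and Shalev-Shwartz~\cite{GS} obtained it for generalized linear models. Mehta~\cite{Mehta} proved the high-probability rate $O((d\log n+\log(1/\delta))/n)$ for ERM with Lipschitz losses, and conjectured that $\log n$ can be removed. Puchkin and Zhivotovskiy~\cite{PZ} removed it when the empirical risk is strongly convex, and the loss is Lipschitz in empirical $L_2$, with respect to a common data-dependent seminorm. For strongly convex losses, dimension-free bounds follow from stability~\cite{KZ,NN}.

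Our results differ from these works and from~\cite{YLZ} in three respects. (i) Those bounds concern one objective fixed in advance, while ours hold on a single event for infinitely many objectives. (ii) We assume no smoothness, Lipschitz condition or seminorm structure. The bound conjectured in~\cite{Mehta} is the special case of Theorem~\ref{thm:upper}(a) with a linear modulus and $R=0$. (iii) We identify when logarithmic factors are necessary. The question of removing $\log n$ from~\eqref{eqn:ylz} was raised in~\cite{YLZ}. We show that it cannot be removed once the regularizer is tuned, even for smooth losses.

On the negative side, Feldman~\cite{Feldman} showed that ERM can fail in the plane for bounded convex losses with no Lipschitz bound. Our theorems give the rates between this example and the Lipschitz case. Our lower bounds start from his device of independently activated bumps on disjoint caps of a convex body. We nest the caps in a tree and construct regularizers whose weights select a leaf.

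Several ingredients of the upper bounds are also borrowed. Carmon, Livni and Yehudayoff~\cite{CLY} analyzed convex ERM by splitting the loss into a signed part and a non-negative part, the latter concentrating multiplicatively. We use this idea at many scales, with Jensen gaps in place of their Bregman divergence. Averaging over a shrunken copy of the domain comes from the analysis of universal portfolios and exponential weights~\cite{BK,HAK}. Lemma~\ref{lem:pb} is a standard PAC-Bayesian inequality~\cite{Catoni}, and such inequalities were combined with chaining in~\cite{AB}. Variants of Lemma~\ref{lem:var} appear in~\cite{Mehta,Vij}. Finally, an exact regularization path can have exponentially many pieces while an approximate one needs few~\cite{GJL,MY}. Lemma~\ref{lem:path} is a statement of this kind for sublevel sets.

\section{Preliminaries}
A \emph{regularizer} is any convex lower semicontinuous function $R:\W\to\R$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$ and $B\triangleq\omega(1)>0$. Concavity gives $\omega(t)\ge Bt$. We assume that $f$ is jointly measurable, that each $f(\w,\cdot)$ is integrable, and that $n\ge d$.

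\begin{ass}\label{ass}
(i) $\W\subset\R^d$ is non-empty, compact and convex. (ii) For some $\beta>0$ and every $\z\in\Z$, the function $\exp(-\beta f(\cdot,\z))$ is concave on $\W$. (iii) For a modulus $\omega$,
\[
|f((1-t)\w+t\bu,\z)-f(\w,\z)|\le\omega(t)\qquad\text{for all }\w,\bu\in\W,\ t\in[0,1],\ \z\in\Z.
\]
\end{ass}

\textbf{Remark 1:} Each $f(\cdot,\z)$ is convex and varies by at most $B$ on $\W$. It is also continuous, since for $\bu$ in the relative interior of $\W$ it is the uniform limit of the continuous functions $\w\mapsto f((1-t)\w+t\bu,\z)$ as $t\downarrow0$.

Throughout, we write
\[
\sigma=\min\{\beta,1/B\},\qquad \tau=n/d,\qquad \xi=F-F_n,\qquad \osc_K\xi=\sup_K\xi-\inf_K\xi .
\]

\textbf{Example 1.} A $G$-Lipschitz loss satisfies (iii) with $\omega(t)=Bt$ and $B=G\operatorname{diam}(\W)$. Thus Assumption~\ref{ass} covers the setting of~\cite{YLZ}, and our $\sigma$ is at least the one in~\eqref{eqn:ylz}.

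\textbf{Example 2.} The functions $\omega(t)=B(1+\frac13\log\frac1t)^{-j}$, $j=1,2$, are moduli. They admit losses that are not H\"older continuous of any order, and they give the last two rows of Table~\ref{tab}.

Define the sublevel sets and the midpoint Jensen gap by
\[
K_R(r)=\{\w\in\W:P_R(\w)\le P_R^*+r\},\qquad J(\w,\w')=F(\w)+F(\w')-2F\Big(\frac{\w+\w'}2\Big).
\]
Each $K_R(r)$ is compact and convex. We need three basic lemmas.

\begin{lem}\label{lem:var}
For all $\w,\w'\in\W$, we have $\E(f(\w,\z)-f(\w',\z))^2\le 6J(\w,\w')/\sigma$.
\end{lem}
\begin{proof}
For $y\ge0$ we have $\tanh y\ge y/(1+y)$, and hence
\begin{equation}\label{eqn:cosh}
\log\cosh y\ge \frac{y^2}{2(1+y)}.
\end{equation}
Put $x=|f(\w,\z)-f(\w',\z)|\le B$. Concavity of $e^{-\beta f}$ at the midpoint gives
\[
f(\w,\z)+f(\w',\z)-2f\Big(\frac{\w+\w'}2,\z\Big)\ge\frac2\beta\log\cosh\frac{\beta x}2\ge\frac{x^2}{4/\beta+2B}\ge\frac{\sigma x^2}{6}.
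\]
Now take expectations.
\end{proof}

\begin{lem}\label{lem:reg}
Let $R$ be a regularizer, $\w_*$ a minimizer of $P_R$, and $r>0$.
\begin{enumerate}
\item[(i)] $J(\w,\w_*)\le P_R(\w)-P_R^*$ for all $\w\in\W$.
\item[(ii)] For every convex combination $\sum_ip_i\w_i$ of points of $K_R(r)$, we have $\sum_ip_iF(\w_i)-F(\sum_ip_i\w_i)\le r$. In particular, $J\le2r$ on $K_R(r)\times K_R(r)$.
\item[(iii)] If $\osc_{K_R(r)}\xi\le r/2$, then every $\w$ with $P_{R,n}(\w)<\min P_{R,n}+r/2$ lies in $K_R(r)$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $R$ is convex, any Jensen gap of $F$ is at most the corresponding gap of $P_R$. Together with $P_R\ge P_R^*$, this gives (i) and (ii).

For (iii), let $\w\notin K_R(r)$. On the segment $[\w_*,\w]$ the function $P_R$ is finite, convex and lower semicontinuous, hence continuous. So the segment contains a point $\w'$ with $P_R(\w')=P_R^*+r$. The hypothesis gives $P_{R,n}(\w')-P_{R,n}(\w_*)\ge r/2$. By convexity, $P_{R,n}(\w)-P_{R,n}(\w_*)\ge r/2$ as well.
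\end{proof}

Below, $\E$ and $\E_n$ denote the population and empirical averages over $\z$. For a measure $\nu$, we write $\nu[\cdot]$ for integration over the other argument.

\begin{lem}\label{lem:pb}
Fix a probability measure $\mu$, a measurable function $\psi(\bv,\z)$ with $|\psi|\le b$, and numbers $D>0$ and $0<\gamma\le1/b$. With probability at least $1-2e^{-D}$, every probability measure $\nu\le e^D\mu$ satisfies
\[
\big|\nu[(\E-\E_n)\psi]\big|\le\gamma\,\nu[\E\psi^2]+\frac{2D}{\gamma n}.
\]
\end{lem}
\begin{proof}
Let $Y(\bv)=n\gamma(\E-\E_n)\psi(\bv,\cdot)-n\gamma^2\E\psi(\bv,\cdot)^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable $e^{Y(\bv)}$ has mean at most one. By Fubini's theorem and Markov's inequality, $\mu[e^Y]\le e^D$ with probability at least $1-e^{-D}$. On this event $e^{\nu[Y]}\le\nu[e^Y]\le e^{2D}$ for every $\nu\le e^D\mu$. Apply the same argument to $-\psi$.
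\end{proof}

\section{Main Result and Analysis}
For a family $\cR$ of regularizers and a tolerance $\eps\ge0$, let
\[
\cE(\cR,\eps)=\sup\big\{P_R(\w)-P_R^*:\ R\in\cR,\ \w\in\W,\ P_{R,n}(\w)\le\min P_{R,n}+\eps\big\}.
\]
A bound on $\cE(\cR,\eps)$ covers every way of choosing $R\in\cR$ from the data and then solving~\eqref{eqn:emp} to accuracy $\eps$. The modulus enters through the quantities
\[
\Phi=\frac1\tau\int_0^\tau\omega(e^{-u})\,du,\qquad I(s)=\int_s^\tau\frac{\omega(e^{-u})}{\sqrt{\tau u}}\,du,\qquad \Gamma=\min_{1\le s\le\tau}\Big\{\frac{s}{\sigma\tau}+I(s)\Big\},
\]
with $I(s)=0$ for $s>\tau$. The three rates are
\[
\eps_0=\frac{d+\log(1/\delta)}{\sigma n}+\Phi,\qquad \eps_1=\eps_0+\frac{\log n}{\sigma n},\qquad \eps_2=\frac{\log(1/\delta)}{\sigma n}+\Gamma .
\]

\begin{thm}\label{thm:upper}
There is a universal constant $C$ with the following property. Under Assumption~\ref{ass}, for any regularizer $R$ and any $\delta\in(0,1)$, each of the following holds on an event of probability at least $1-\delta$:
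\begin{enumerate}
\item[(a)] $\cE(\{R\},\eps_0)\le C\eps_0$;
\item[(b)] $\cE(\{\lambda R:\lambda\ge0\},\eps_1)\le C\eps_1$;
\item[(c)] $\cE(\{\text{all regularizers}\},\eps_2)\le C\eps_2$.
\end{enumerate}
\end{thm}

\textbf{Remark 2:} For $\omega(t)=Bt$ we have $\Phi\le B/\tau$ and $I(\log(e\tau))\le B/\tau$. Hence, for Lipschitz losses,
\[
\eps_1=O\Big(\frac{d+\log(n/\delta)}{\sigma n}\Big),\qquad \eps_2=O\Big(\frac{d\log(en/d)+\log(1/\delta)}{\sigma n}\Big).
\]
So the entire path satisfies a bound with better dependence on $d$, $n$ and $\delta$ than~\eqref{eqn:ylz} gives for one point of it. No bound on $R$ or $\lambda$ is required.

\begin{thm}\label{thm:lower}
There are universal constants $c,C'>0$ with the following property. Let $d\ge4$, $n\ge C'd$ and $0<\delta\le1/4$. Let $\omega$ be any modulus and $\beta=1/B$. For each statement below, there are a problem satisfying Assumption~\ref{ass} and deterministic regularizers $R_1,R_2$ for which the statement holds with probability greater than $\delta$:
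\begin{enumerate}
\item[(a)] $\cE(\{0\},0)\ge c\min\{B,\eps_0\}$;
\item[(b)] $\cE(\{\lambda R_1:\lambda\ge0\},0)\ge c\min\{B,\eps_1\}$;
\item[(c)] $\cE(\{\lambda R_1+\lambda'R_2:\lambda,\lambda'\ge0\},0)\ge c\min\{B,\eps_2\}$.
\end{enumerate}
Moreover, the lower bounds $c(\log n)/n$ in (b) and $c(d/n)\log(n/d)$ in (c) hold with probability at least $3/4$ for suitable $1$-exp-concave, $C'$-Lipschitz and $C'$-smooth losses on a domain of radius at most $3$.
\end{thm}

\textbf{Remark 3:} Fix $d\ge4$, $\delta\le1/4$ and $\beta\le1/B$. By the two parts (a), the worst-case error for a fixed regularizer is $O(1/n)$ if and only if the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$ holds. The lower bounds concern empirical minimization with a worst-case choice of weights and minimizer. They are not minimax bounds over all estimators. We have not optimized any constants.

\medskip
The proof of Theorem~\ref{thm:upper} rests on three more lemmas. The first two use the following chain. For $1\le s\le\tau/2$, put
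\begin{equation}\label{eqn:scales}
s_k=2^ks,\qquad t_k=e^{-s_k},\qquad\omega_k=\omega(t_k),
\end{equation}
and let $m\ge1$ be the largest integer with $s_m\le\tau$. Then $s_m>\tau/2$. The function $\omega(e^{-u})$ is at least $\omega_k$ on $[s_k/2,s_k]$ and at most $\omega_k$ on $[s_k,2s_k]$. Therefore
\begin{equation}\label{eqn:sums}
\int_{2s}^\tau\omega(e^{-u})\,du\le\sum_{k=1}^ms_k\omega_k\le2\tau\Phi,\qquad I(2s)\le S\triangleq\sum_{k=1}^m\omega_k\sqrt{s_k/\tau}\le2I(s).
\end{equation}
Since $s\ge1$, we also have
\begin{equation}\label{eqn:fail}
\sum_{k\ge1}t_k\le2t_1\le\frac12,\qquad 2\sum_{k\ge1}e^{-ds_k}\le e^{-ds}.
\end{equation}

Let $K\subseteq\W$ be compact and convex. Let $\mu$ be the uniform distribution on $K$ within its affine hull. For $\w\in K$, draw independent $\bu_1,\dots,\bu_m\sim\mu$ and set
\[
\bv_{m+1}=\w,\qquad \bv_k=(1-t_k)\bv_{k+1}+t_k\bu_k\quad(k=m,\dots,1).
\]
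Denote the law of $\bv_k$ by $\nu_k=\nu_k^\w$. Given $\bv_{k+1}$, the point $\bv_k$ is uniform on a subset of $K$ of $\mu$-measure at least $t_k^d$. Thus, for every $\w\in K$,
\begin{equation}\label{eqn:dens}
\nu_k\le e^{ds_k}\mu\qquad(1\le k\le m).
\end{equation}
With $a_k=\prod_{i=1}^{k-1}(1-t_i)\in[1/2,1]$, the endpoint of the chain is the convex combination
\begin{equation}\label{eqn:comb}
\bv_1=a_{m+1}\w+\sum_{k=1}^ma_kt_k\bu_k .
\end{equation}

\begin{lem}\label{lem:local}
There is a universal $C_0\ge1$ such that for any regularizer $R$, any $r>0$ and any $s\ge1$, with probability at least $1-e^{-ds}$,
\[
\osc_{K_R(r)}\xi\le\frac r{16}+C_0\Big(\frac s{\sigma\tau}+\Phi\Big).
\]
\end{lem}
\begin{proof}
If $s>\tau/2$, then $\osc_\W\xi\le2B\le4s/(\sigma\tau)$. So assume $s\le\tau/2$, and use the chain on $K=K_R(r)$. Define
\begin{align*}
\psi(\bv,\z)&=f(\bv,\z)-\int f(\bu,\z)\,d\mu(\bu),\\
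q_k(\bv,\z)&=\int\big[(1-t_k)f(\bv,\z)+t_kf(\bu,\z)-f((1-t_k)\bv+t_k\bu,\z)\big]\,d\mu(\bu).
\end{align*}
We have $|\psi|\le B$ and $0\le q_k\le\omega_k+t_kB\le2\omega_k$. Jensen's inequality, Lemma~\ref{lem:var} and Lemma~\ref{lem:reg}(ii) give $\E\psi^2\le12r/\sigma$ on $K$.

For each $\z$, the definitions give $\nu_k[\psi]=(1-t_k)\nu_{k+1}[\psi]-\nu_{k+1}[q_k]$. Multiplying by $a_k$ and summing over $k$ yields
\begin{equation}\label{eqn:tele}
a_{m+1}\psi(\w,\z)=\nu_1[\psi]+\sum_{k=1}^ma_k\nu_{k+1}[q_k].
\end{equation}
The key observation is that the non-negative terms add up to a single Jensen gap. Indeed, by~\eqref{eqn:comb} and Lemma~\ref{lem:reg}(ii),
\begin{equation}\label{eqn:budget}
\sum_{k=1}^ma_k\nu_{k+1}[\E q_k]=a_{m+1}F(\w)+(1-a_{m+1})\mu[F]-\nu_1[F]\le r .
\end{equation}

Let $\eta=1/832$. Apply Lemma~\ref{lem:pb} to $\psi$ with $D=ds_1$ and $\gamma=\eta\sigma$. For each $k<m$, apply it to $q_k$ with $D=ds_{k+1}$ and $\gamma=\eta/(2\omega_k)$, and use $q_k^2\le2\omega_kq_k$. By~\eqref{eqn:fail} and~\eqref{eqn:dens}, with probability at least $1-e^{-ds}$, for all $\w\in K$ and $k<m$,
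\[
\big|\nu_1[(\E-\E_n)\psi]\big|\le12\eta r+\frac{4s}{\eta\sigma\tau},\qquad
\big|\nu_{k+1}[(\E-\E_n)q_k]\big|\le\eta\,\nu_{k+1}[\E q_k]+\frac{8s_k\omega_k}{\eta\tau}.
\]
The second inequality holds deterministically for $k=m$, because its left side is at most $2\omega_m\le4s_m\omega_m/\tau$. Now apply $\E-\E_n$ to~\eqref{eqn:tele}, and use~\eqref{eqn:budget} and~\eqref{eqn:sums}. For all $\w\in K$,
\[
\tfrac12\big|\xi(\w)-\mu[\xi]\big|\le13\eta r+\frac1\eta\Big(\frac{4s}{\sigma\tau}+16\Phi\Big).
\]
The oscillation is at most four times the right side, and $52\eta=1/16$.
\end{proof}

The event in the next lemma does not involve any regularizer.

\begin{lem}\label{lem:global}
For any $s\ge1$, with probability at least $1-e^{-ds}$, all $\w,\w'\in\W$ satisfy
\[
|\xi(\w)-\xi(\w')|\le\frac12J(\w,\w')+\frac{192s}{\sigma\tau}+100I(s).
\]
\end{lem}
\begin{proof}
As before, we may assume $s\le\tau/2$. Use the chain on $K=\W$, and let
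\[
\psi_k(\bv,\z)=f(\bv,\z)-\int f((1-t_k)\bv+t_k\bu,\z)\,d\mu(\bu).
\]
Then $|\psi_k|\le\omega_k$ and $f(\w,\z)-\nu_1[f]=\sum_{k=1}^m\nu_{k+1}[\psi_k]$. For $k<m$, Lemma~\ref{lem:pb} with $D=ds_{k+1}$ and $\gamma=\sqrt{s_k/\tau}/\omega_k$ gives
\[
\big|\nu_{k+1}[(\E-\E_n)\psi_k]\big|\le5\omega_k\sqrt{s_k/\tau}.
\]
For $k=m$ this is deterministic, since the left side is at most $2\omega_m$. On these events,
\begin{equation}\label{eqn:resid}
\big|\xi(\w)-\nu_1^\w[\xi]\big|\le5S\qquad\text{for all }\w\in\W .
\end{equation}

Next consider $\psi((\bv,\bv'),\z)=f(\bv,\z)-f(\bv',\z)$ and the measures $\nu=\nu_1^\w\otimes\nu_1^{\w'}\le e^{4ds}\mu\otimes\mu$. By~\eqref{eqn:fail} and~\eqref{eqn:comb}, $|f(\bv_1,\z)-f(\w,\z)|\le\omega(2t_1)\le2\omega_1$. So Lemma~\ref{lem:var} gives
\[
\nu[\E\psi^2]\le12J(\w,\w')/\sigma+32\omega_1^2 .
\]
Lemma~\ref{lem:pb} with $D=4ds$ and $\gamma=\min\{\sigma/24,\sqrt{s/\tau}/\omega_1\}$ now yields, for all $\w,\w'$,
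\[
\big|\nu_1^\w[\xi]-\nu_1^{\w'}[\xi]\big|\le\frac12J(\w,\w')+\frac{192s}{\sigma\tau}+40\omega_1\sqrt{s/\tau}.
\]
The last term is at most $40S$. Add~\eqref{eqn:resid} for $\w$ and $\w'$, and use $S\le2I(s)$. The total failure probability is bounded by~\eqref{eqn:fail}.
\end{proof}

\begin{lem}\label{lem:path}
For any regularizer $R$ and any $\Lambda,r>0$, there is a deterministic set $\mathcal L\subset[0,\Lambda]$ of at most $2+B/r$ points such that every $\lambda\in[0,\Lambda]$ satisfies $K_{\lambda R}(r)\subseteq K_{\lambda'R}(4r)$ for some $\lambda'\in\mathcal L$.
\end{lem}
\begin{proof}
The function $V(\lambda)=P^*_{\lambda R}$ is a finite infimum of affine functions, so it is concave and continuous on $[0,\Lambda]$. Fix a minimizer $\w_\lambda$ for each $\lambda$. For $a<b$, let $\operatorname{gap}(a,b)$ be the maximum height of $V$ above its chord on $[a,b]$.

Adding the optimality inequalities for $\w_a$ and $\w_b$ gives $R(\w_b)\le R(\w_a)$. The affine function $\lambda\mapsto F(\w_b)+\lambda R(\w_b)$ dominates $V$ and equals it at $b$. At $a$, it exceeds $V$ by at most $F(\w_b)-F(\w_a)$. Hence
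\begin{equation}\label{eqn:gap}
0\le\operatorname{gap}(a,b)\le F(\w_b)-F(\w_a).
\end{equation}
Start from $\lambda_0=0$. If $\operatorname{gap}(\lambda_j,\Lambda)\le r$, set $\lambda_{j+1}=\Lambda$ and stop. Otherwise, use continuity to choose $\lambda_{j+1}\in(\lambda_j,\Lambda)$ with $\operatorname{gap}(\lambda_j,\lambda_{j+1})=r$. Since $F$ varies by at most $B$, \eqref{eqn:gap} shows that the second case occurs at most $B/r$ times. Let $\mathcal L=\{\lambda_j\}$.

Write $\lambda=\theta a+(1-\theta)b$, with $\theta\in[0,1]$ and consecutive $a,b\in\mathcal L$. For $\w\in K_{\lambda R}(r)$,
\[
\theta\big(P_{aR}(\w)-V(a)\big)+(1-\theta)\big(P_{bR}(\w)-V(b)\big)\le r+\operatorname{gap}(a,b)\le2r .
\]
Both terms are non-negative. Take $\lambda'=a$ if $\theta\ge1/2$, and $\lambda'=b$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
(a) Let $r=4C_0\eps_0$ and $s=1+\log(1/\delta)/d$. By Lemma~\ref{lem:local}, $\osc_{K_R(r)}\xi\le r/16+r/4$ with probability at least $1-\delta$. Since $\eps_0<r/2$, Lemma~\ref{lem:reg}(iii) gives $\cE(\{R\},\eps_0)\le r$.

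(b) Let $r=4C_0\eps_1$ and $s=1+\log(n/\delta)/d$, and fix an integer $\Lambda\ge1$. Since $r\ge4B/n$, the set $\mathcal L$ of Lemma~\ref{lem:path} has at most $2+n/4\le en$ points. Apply Lemma~\ref{lem:local} to $K_{\lambda'R}(4r)$ for each $\lambda'\in\mathcal L$. Each application fails with probability at most $\delta/(en)$. So there is an event $A_\Lambda$ of probability at least $1-\delta$ on which
\[
\osc_{K_{\lambda R}(r)}\xi\le r/4+C_0\eps_1=r/2\qquad\text{for all }\lambda\in[0,\Lambda].
\]
The event $\limsup_\Lambda A_\Lambda$ also has probability at least $1-\delta$. On it the bound holds for all $\lambda\ge0$, and Lemma~\ref{lem:reg}(iii) applies.

(c) Let $s_*$ attain the minimum defining $\Gamma$, and apply Lemma~\ref{lem:global} with $s=s_*+\log(1/\delta)/d$. On the resulting event, take any regularizer $R$, a minimizer $\w_*$ of $P_R$, and any $\w$ with $P_{R,n}(\w)\le\min P_{R,n}+\eps_2$. By Lemma~\ref{lem:reg}(i) and $I(s)\le I(s_*)$,
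\[
P_R(\w)-P_R^*\le\eps_2+\xi(\w)-\xi(\w_*)\le\frac12\big(P_R(\w)-P_R^*\big)+193\eps_2 .
\]
Rearranging completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
By scaling we may take $B=\beta=\sigma=1$, so that $\omega(t)\ge t$. Below, $c$ denotes positive universal constants that may change from line to line. We use the scales~\eqref{eqn:scales} with $s\ge128$, and a number of levels $m\ge1$ with $s_m\le\tau$. Unless stated otherwise, $m$ is the largest such integer. Put
\[
L_k=ds_k/32,\qquad e_k=\tfrac1{32}\sqrt{L_k/n},
\]
and note that $16\cdot2^k\le L_k\le n/32$ for $1\le k\le m$. Call $h_1,\dots,h_m\ge0$ \emph{admissible} if
\begin{equation}\label{eqn:adm}
\sum_{k=1}^mh_k\min\{1,t/t_k\}\le\omega(t)\qquad\text{for all }t\in[0,1].
\end{equation}
In that case $H\triangleq\sum_kh_k\le1$. The following two facts are proved in the appendix.

\begin{lem}\label{lem:aux}
(i) There are admissible $h_k$ with $\sum_kh_ks_k^a\ge\frac15\sum_k\omega_ks_k^a$ for both $a=1/2$ and $a=1$.
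(ii) For $1\le k\le m$, the average of $n$ independent fair bits is at most $1/2-e_k$ with probability at least $e^{-L_k/2}$.
\end{lem}

\paragraph{Step 1: a tree.}
Let $\rho_k=\sqrt{t_k}$ for $k\ge0$. We build a tree of points of $\R^{d-3}$, with root $0$ and levels $T_1,\dots,T_m$. For a node $\bv$ of level $k-1$, take a maximal $2\rho_k$-separated subset of the ball of radius $\rho_{k-1}/4$ around $\bv$. Comparing volumes and using $d-3\ge d/4$, its size is at least
\[
\big(e^{s_k/4}/8\big)^{d-3}\ge e^{(d-3)s_k/8}\ge e^{L_k}.
\]
Keep $\lceil e^{L_k}\rceil$ of these points as the children of $\bv$. By induction, $T_k$ is $2\rho_k$-separated. Every descendant of a node of level $k$ lies within $\sum_{j\ge k}\rho_j/4\le\rho_k/2$ of that node. In particular, all nodes lie in the unit ball.

Suppose the nodes are independently declared \emph{good}, with probability at least $e^{-L_k/2}$ at level $k$. Descend from the root, always moving to a good child. This fails with probability at most $\sum_k\exp(-e^{L_k/2})\le1/4$. So with probability at least $3/4$ there is a \emph{good branch} $\bv_1,\dots,\bv_m$, with $\bv_k\in T_k$.

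\paragraph{Step 2: the loss.}
Let
\[
\W=\big\{(\x,y,\alpha,\zeta)\in\R^{d-3}\times\R^3:\ \|\x\|_2^2\le y\le1,\ 0\le\alpha\le1,\ 1\le\zeta\le2\big\}.
\]
For a node $\bv$, the affine function $\ell_\bv=y-2\x^\top\bv+\|\bv\|_2^2$ satisfies $\|\x-\bv\|_2^2\le\ell_\bv\le4$ on $\W$. Let $\chi(u)$ equal $0$ for $u\le0$, equal $2u^2$ on $[0,1/4]$, and equal $u-1/8$ for $u\ge1/4$. It is convex, $1$-Lipschitz and $4$-smooth. For $\bv\in T_k$, define the convex bump
\[
b_\bv(\w)=\chi\Big(\frac{1+\alpha}2-\frac{\ell_\bv}{t_k}\Big)\in[0,1].
\]
It vanishes unless $\|\x-\bv\|_2<\rho_k$, so at most one bump per level is non-zero at any point. All bumps vanish at $(\x,y)=(0,1)$.

For a branch $\bv_1,\dots,\bv_m$ ending in the leaf $\bv=\bv_m$, put $\pi_\bv=(\bv,\|\bv\|_2^2)$. At $(\x,y)=\pi_\bv$ we have $\ell_{\bv_k}\le t_k/4$. Hence only the bumps of this branch are non-zero there, and
\begin{equation}\label{eqn:fibre}
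\partial_\alpha b_{\bv_k}=1/2\ \text{ for all }\alpha\in[0,1],\qquad b_{\bv_k}\ge5/8\ \text{ at }\alpha=1 .
\end{equation}

A sample $\z=(z_\bv)$ consists of independent bits, one for each non-root node. For admissible $h_k$ and $0<\theta\le1/20$, define
\[
f(\w,\z)=\Psi(\varphi(\w,\z))+g(\zeta),\qquad \varphi=\theta\sum_{k=1}^mh_k\sum_{\bv\in T_k}z_\bv b_\bv,
\]
where $\Psi(u)=u+2u^2$ and $g(\zeta)=(3-\zeta)^2/16$.

We check Assumption~\ref{ass}. The function $\varphi$ is convex, with values in $[0,\theta H]\subseteq[0,1/20]$. On this interval $1\le\Psi'\le6/5$ and $\Psi''\ge2(\Psi')^2$. Thus $e^{-2\Psi}$ is concave and decreasing, and $e^{-2\Psi(\varphi)}$ is concave. Likewise $e^{-2g}$ is concave, because $g''\ge2(g')^2$ on $[1,2]$. Their geometric mean $e^{-f}$ is therefore concave.

For the modulus, the argument of $\chi$ in $b_\bv$ is affine and varies by at most $5/t_k$ over $\W$. Also, $\sum_{\bv\in T_k}z_\bv b_\bv=\max_{\bv\in T_k}z_\bv b_\bv$. So this sum changes by at most $5\min\{1,t/t_k\}$ between $\w$ and $(1-t)\w+t\bu$. By~\eqref{eqn:adm}, $f$ changes by at most $6\theta\omega(t)+t/4\le\omega(t)$.

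\paragraph{Step 3: proof of (a).}
Take $s=128$, $\theta=1/20$, and the $h_k$ of Lemma~\ref{lem:aux}(i). Let the bits of level $k$ have mean
\[
p_k=1-e^{-L_k/(2n)}\ge s_k/(128\tau).
\]
Call a node good if its bit is zero in all $n$ samples, which has probability $e^{-L_k/2}$. If a good branch ends in $\bv$, then $(\pi_\bv,1,2)$ minimizes $F_n$. Since $\min F=g(2)$, \eqref{eqn:fibre} shows that its excess risk is at least
\[
\frac{5\theta}8\sum_kh_kp_k\ge\frac c\tau\sum_ks_k\omega_k\ge c\,\Phi .
\]
The last step uses~\eqref{eqn:sums} and $\int_0^{s_1}\omega(e^{-u})\,du\le s_1\le e^{256}s_1\omega_1$. Moreover, $\omega(t)\ge t$ gives $\Phi\ge d/(2n)$.

For the confidence term, use instead the loss $\Psi(z\alpha/20)$, where $z$ is a single bit of mean $p$ and $(1-p)^n=2\delta$. This loss also satisfies Assumption~\ref{ass}. With probability $2\delta$ all the sampled bits vanish. Any point with $\alpha=1$ is then an empirical minimizer, and its excess risk is at least
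\begin{equation}\label{eqn:conf}
p/20\ge c\min\{1,\log(1/\delta)/n\}.
\end{equation}
Taking the example with the larger lower bound proves (a).

\paragraph{Step 4: a regularizer for each leaf.}
From now on all bits are fair. Call a node of level $k$ good if the sample average of its bit is at most $1/2-e_k$. By Lemma~\ref{lem:aux}(ii), a good branch exists with probability at least $3/4$. Given admissible $h_k$, not all zero, set
\[
\Delta=\sum_kh_ke_k,\qquad\theta=\min\Big\{\frac1{20},\frac{\Delta}{16H^2}\Big\},\qquad A=\sum_k\frac{h_k}{t_k}.
\]
For each leaf $\bv$, define
\[
Q_\bv(\x,y,\alpha)=A\,\|(\x,y)-\pi_\bv\|_2-\frac{\theta(H-\Delta)}4\,\alpha .
\]
Then $|Q_\bv|\le M\triangleq3A+H$. The Lipschitz constant of $f$ in $(\x,y)$ is at most $\frac65\sqrt5\,\theta A<A$. So every minimizer of $F_n+Q_\bv$ has $(\x,y)=\pi_\bv$. At such points, \eqref{eqn:fibre} gives
\[
0\le\partial_\alpha f-\frac\theta2\sum_kh_kz_{\bv_k}\le2\theta^2H^2\le\frac{\theta\Delta}8 .
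\]
If the branch ending in $\bv$ is good, it follows that for all $\alpha\in[0,1]$,
\[
\partial_\alpha(F_n+Q_\bv)\le-\theta\Delta/8,\qquad\partial_\alpha(F+Q_\bv)\ge\theta\Delta/4 .
\]
The empirical minimizer thus has $\alpha=1$. Since $\Delta\ge He_1$, its population objective exceeds that at $\alpha=0$ by at least
\begin{equation}\label{eqn:lb}
\theta\Delta/4\ge\min\{\Delta,e_1^2\}/80 .
\end{equation}

\paragraph{Step 5: selecting the leaf by weights.}
Enumerate the functions $Q_\bv$ as $Q_1,\dots,Q_N$, and put $\zeta_j=1+j/N$. For numbers $\lambda_j\ge2MN^2$, define
\[
R_1=\max_{1\le i\le N}\big\{2\zeta_i\zeta-\zeta_i^2+Q_i/\lambda_i\big\},\qquad R_2=-\zeta,\qquad\lambda_j'=2\lambda_j\zeta_j+g'(\zeta_j).
\]
Both regularizers are convex, continuous and deterministic. At $\zeta=\zeta_j$, the $i$-th term of the maximum equals $\zeta_j^2-(\zeta_i-\zeta_j)^2+Q_i/\lambda_i$. Since $|Q_i/\lambda_i|\le1/(2N^2)$, the maximum there is attained at $i=j$. By convexity of $g$,
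\begin{align*}
g(\zeta)+\lambda_jR_1+\lambda_j'R_2&\ge Q_j+g(\zeta)-g'(\zeta_j)\zeta-\lambda_j\zeta_j^2\\
&\ge Q_j+g(\zeta_j)-g'(\zeta_j)\zeta_j-\lambda_j\zeta_j^2,
\end{align*}
with equality throughout at $\zeta=\zeta_j$. So, after minimizing over $\zeta$, the regularizer $\lambda_jR_1+\lambda_j'R_2$ acts as $Q_j$ plus a constant. If $j$ is the index of the leaf $\bv$ of a good branch, then $(\pi_\bv,1,\zeta_j)$ is an empirical minimizer, and its error is at least~\eqref{eqn:lb}. We use two choices of $\lambda_j$.
\begin{itemize}
\item \emph{Two weights.} Take $\lambda_j=\max\{1,2MN^2\}$. Then $\lambda_j'>0$, so~\eqref{eqn:lb} is a lower bound for the family in (c).
\item \emph{One weight.} If $64MN^2\le1$, take $\lambda_j=-g'(\zeta_j)/(2\zeta_j)\ge1/32$. Then $\lambda_j'=0$, so~\eqref{eqn:lb} is a lower bound for the family in (b).
\end{itemize}

\paragraph{Step 6: proof of (c).}
With the $h_k$ of Lemma~\ref{lem:aux}(i), the bound~\eqref{eqn:lb} is at least $c\min\{S,s/\tau\}$. It remains to choose $s$. The function $s\mapsto I(2s)-s/\tau$ is continuous, and it is negative at $s=\tau/2$.

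If it is non-negative at $128$, let $s\in[128,\tau/2]$ be a zero. Then $S\ge s/\tau$ by~\eqref{eqn:sums}. Otherwise let $s=128$, in which case $S\ge\omega_1\sqrt{s_1/\tau}\ge e^{-256}s/\tau$. In both cases
\[
\Gamma\le2s/\tau+I(2s)\le3s/\tau,
\]
so the error is at least $c\,\Gamma$. The example in~\eqref{eqn:conf}, with $R_1=R_2=0$, supplies the remaining term of $\eps_2$.

\paragraph{Step 7: smooth losses and proof of (b).}
Take $m=1$, $s=(\log\tau)/16$ and $h_1=t_1^2=\tau^{-1/4}$. Then $s\ge128$ if $C'$ is large enough, and $h_1$ is admissible. Each function $h_1b_\bv$ is continuously differentiable, with gradient and piecewise second derivatives bounded by a universal constant. The bumps do not overlap, so $f$ is Lipschitz and smooth with universal constants. The radius of $\W$ is $\sqrt7$.

Since $e_1^2=2^{-18}(\log\tau)/\tau\le h_1^2$, we have $\Delta=h_1e_1\ge e_1^2$. Hence~\eqref{eqn:lb} is at least $c(\log\tau)/\tau$. This proves the smooth lower bound for two weights.

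For one weight, run this construction in dimension $4$, with $\tau=n/4$, and embed it in $\R^d$. Now $N\le2t_1^{-1/8}$ and $M\le4t_1$, so $64MN^2\le1024\,t_1^{3/4}\le1$. Step 5 gives the smooth lower bound $c(\log n)/n$. Together with (a), where we take $R_1=0$, this proves (b).\qed

\section{Conclusion}
We have found the order of the worst-case error of exp-concave empirical minimization for every modulus of continuity of the loss. There are three regimes: a fixed regularizer, one tuned weight, and two or more tuned weights. The last is as hard as an unrestricted data-dependent choice of convex regularizer. The upper bounds hold for all $\beta$ and $d$, while the matching lower bounds take $\beta=1/B$ and $d\ge4$. The joint dependence on $\beta$ and $B$ remains open. It would also be interesting to know which natural families with several weights, such as the elastic net, avoid the worst case.

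\appendix
\section{Proof of Lemma~\ref{lem:aux}}
(i) Let $\widetilde\omega$ interpolate $\omega$ linearly at the points $0,t_m,\dots,t_1$, and be constant on $[t_1,1]$. Then $\widetilde\omega$ is concave and $\widetilde\omega\le\omega$. Let $h_k\ge0$ be $t_k$ times the drop in the slope of $\widetilde\omega$ at $t_k$. Then $\widetilde\omega(t)=\sum_kh_k\min\{1,t/t_k\}$, so the $h_k$ are admissible. Since $\widetilde\omega(t_j)=\omega_j$ and $t_{j+1}\le t_j/4$, for $a\in\{1/2,1\}$ we get
\[
\sum_js_j^a\omega_j=\sum_kh_k\sum_js_j^a\min\{1,t_j/t_k\}\le\sum_kh_ks_k^a\Big(\sum_{i\ge0}2^{-i/2}+\sum_{i\ge1}2^{-i}\Big)\le5\sum_kh_ks_k^a .
\]

(ii) Write the average as $1/2+X/(2n)$, where $X$ is a sum of $n$ independent random signs. Let $\eta=\sqrt{L_k/(4n)}\le1$ and $Y=e^{-\eta X}$. By the Paley--Zygmund inequality and $L_k\ge32$,
\[
\Pr\Big(Y\ge\frac{\E Y}2\Big)\ge\frac14\Big(\frac{\cosh^2\eta}{\cosh2\eta}\Big)^n=\frac14(1+\tanh^2\eta)^{-n}\ge\frac14e^{-L_k/4}\ge e^{-L_k/2}.
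\]
On this event, \eqref{eqn:cosh} gives $-\eta X\ge n\eta^2/4-\log2\ge n\eta^2/8$. Hence the average is at most $1/2-\eta/16=1/2-e_k$.\qed

\end{document}
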